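\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Superlinear Speedup in Decentralized Zeroth-Order\\ Stochastic Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ smooth expected costs over a network whose nodes can only evaluate sampled costs, and we ask whether the speedup in $n$ can be better than linear.
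It can, when the sampled costs are weakly convex but not necessarily smooth, and each node holds at most $M$ samples at a time.
Under bounded variance, and in at least polylogarithmic dimension $d$, we show that the optimal number of rounds of queries for finding an $\epsilon$-stationary point is
$\epsilon^{-2}+n^{-1}\epsilon^{-3}+n^{-3/2}M^{-1/2}\epsilon^{-4}$,
up to logarithms and a factor of at most $d^2$.
With one sample per node, the optimal speedup therefore grows as $n^{3/2}$.
The upper bound is attained by a variance-reduced method that retains samples according to their curvature and needs no dissimilarity assumption.
The lower bound holds for all randomized algorithms, even with free communication.
We also show that a method which evaluates each sample a bounded number of times needs $\tOm(dn^{-1}\epsilon^{-4})$ rounds.
\end{abstract}

\section{Introduction}
In distributed black-box optimization, a group of agents tunes a common parameter using only observed costs. The agents are the $n$ nodes of a connected undirected graph, and they solve
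\begin{equation}\label{problem}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E F_i(x;\xi_i).
\end{equation}
Node $i$ can draw samples $\xi_i$ and evaluate $F_i(\cdot;\xi_i)$. The aim is an $\epsilon$-stationary point, meaning that $\|\nabla f(x)\|\le\epsilon$.

The usual goal for such a network is linear speedup, which divides the work of each node by $n$. Among first-order methods, it is achieved by decentralized stochastic gradient descent with $\mathcal O(n^{-1}\epsilon^{-4})$ gradients per node \cite{lian}, and by variance reduction with $\mathcal O(n^{-1}\epsilon^{-3})$ \cite{xin}. Among zeroth-order methods, the bound $\mathcal O(dn^{-1}\epsilon^{-4})$ is obtained in \cite{yi}. The DZOVR algorithm of Chen, Chen and Wei \cite{dzovr} improves it to $\mathcal O(dn^{-1}\epsilon^{-3})$. In DZOVR a node draws a sample, evaluates it four times and discards it. The samples are assumed to be smooth, and \cite[Remark 1]{dzovr} describes this assumption as essential for variance reduction.

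However, many smooth objectives are averages of nonsmooth losses. Absolute and quantile losses with continuously distributed responses are examples. These losses are weakly convex, a class for which stochastic subgradient methods have complexity $\mathcal O(\epsilon^{-4})$ \cite{davis}. For Lipschitz samples with a smooth mean, $\mathcal O(d\epsilon^{-4})$ function values suffice \cite{ks}. Xia and Yuan \cite{xia} recently proved that this is optimal in dimension $\tOm(\epsilon^{-2})$, even if all samples can be reused; see also \cite{zhang} for bounded domains. In none of these results does it matter how many samples are available at the same time.

A network has more samples available at the same time than a single node has. This paper asks whether that can make the speedup superlinear, and determines by how much for weakly convex samples.

\begin{table}[h]
\centering
\caption{Sampling complexity for a smooth objective. $M$ is the number of samples that a node may hold. The lower bounds require conditions on $d$.}\label{table}
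\vspace{6pt}
\renewcommand\arraystretch{1.35}
\small
\begin{tabular}{cccc}
\hline
Result & Samples & Held & Sampling complexity\\
\hline
\cite{yi} & smooth & $1$ & $\mathcal O(dn^{-1}\epsilon^{-4})$\\
DZOVR \cite{dzovr} & smooth & $1$ & $\mathcal O(dn^{-1}\epsilon^{-3})$\\
\cite{ks,xia}, $n=1$ & Lipschitz & any & $\Theta(d\epsilon^{-4})$\\
\textbf{Theorem \ref{upper}} & weakly convex & $M$ & $\tO(d^2\epsilon^{-2}+d^{3/2}n^{-1}\epsilon^{-3}+d^2n^{-3/2}M^{-1/2}\epsilon^{-4})$\\
\textbf{Theorem \ref{lower}} & weakly convex & $M$ & $\tOm(\epsilon^{-2}+d^{3/2}n^{-1}\epsilon^{-3}+n^{-3/2}M^{-1/2}\epsilon^{-4})$\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
Our results, which Table \ref{table} compares with earlier work, are the following.
\begin{itemize}
\item We give a Decentralized Zeroth-Order method with Sample Retention (DZOSR), whose leading term decays as $n^{-3/2}M^{-1/2}$. We know of no earlier superlinear speedup in the minimax complexity of stochastic non-convex optimization.
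\item We prove a lower bound with the same dependence on $\epsilon$, $n$ and $M$. The term of order $\epsilon^{-3}$ also matches in $d$.
\item We determine in what sense smooth samples are essential for variance reduction. With weakly convex samples, no method that evaluates each sample a bounded number of times improves on $\epsilon^{-4}$. The rate $\epsilon^{-3}$ is recovered when the network can hold about $\epsilon^{-2}$ samples, and not with fewer.
\end{itemize}

Several ingredients come from earlier work. Counting the stochastic objects held in memory follows streaming bandits \cite{assadi}, and pooled memory is a classical cause of superlinear speedup in parallel computing \cite{gustafson}. The algorithm uses the normalized steps of SPIDER \cite{spider}, nested gradient differences \cite{snvrg,asi} and inverse-probability weights \cite{ht}. Importance sampling of zeroth-order queries also appears in \cite{wan}. The lower bound uses hidden chains \cite{carmon} and rarely informative samples \cite{arjevani}. The closest argument is that of \cite{xia}, which gates a chain by Gaussian estimation problems and simulates it stage by stage. Recursive hard instances in low dimension, for exact oracles, are constructed in \cite{ou}.

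\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The standard basis is $e_1,\dots,e_d$, and $\clip_\kappa$ is the projection onto the centered ball of radius $\kappa$. With $L,\Delta,\sigma$ as in Section \ref{analysis}, put
\[
T=\frac{L\Delta}{\epsilon^2},\qquad S=\frac\sigma\epsilon,\qquad \Lambda=\lceil C_0\log(2dnST)\rceil .
\]
We assume $S,T\ge1$. Here $C_0$ is a sufficiently large absolute constant, and $C$ denotes absolute constants that do not depend on $C_0$. A tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides powers of $\Lambda$.

\subsection{Outline}
Section \ref{main} presents the model, the algorithm and the two bounds. Section \ref{conclusion} concludes. All proofs are in the appendices.

\section{Main Results}\label{main}
\subsection{Preliminaries}\label{prelim}
\noindent\textbf{Oracle model.}
Each node has a buffer that holds at most $M\ge1$ samples. In one \emph{round}, a node may discard samples and draw one fresh sample if there is room. It then queries at most one value $F_i(x;\xi)$, with $x\in\R^d$ and $\xi$ in its buffer. The $n$ queries of a round are simultaneous. A sample is accessible only through queries, and once discarded it is lost. One may think of a physical specimen or a user session. Ordinary memory and computation are unrestricted, and nodes communicate between rounds.

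The \emph{sampling complexity} is the worst-case number of rounds used to output an $\epsilon$-stationary point with probability at least $3/4$. It bounds the number of queries at every node. DZOVR fits this model with $M=1$ and four rounds per iteration.

\noindent\textbf{Zeroth-order estimators.}
For a sample of node $i$, write $\Phi(x)=F_i(x;\xi)+\frac L2\|x\|^2$, which will be convex. For $t>0$, let
\[
D_u^+(x)=\frac{\Phi(x+tu)-\Phi(x)}t,\qquad D_u^-(x)=\frac{\Phi(x)-\Phi(x-tu)}t .
\]
Given two points $x,y$, we want to estimate $v=\nabla\Phi(x)-\nabla\Phi(y)$. By convexity, $\ip vu$ lies in
\[
I_u=[D_u^-(x)-D_u^+(y),\ D_u^+(x)-D_u^-(y)].
\]
We use three estimators, in which the $\gamma_l$ are fresh standard Gaussian vectors.
\begin{itemize}
\item The vector $\tilde v$, whose $l$-th entry is the point of $I_{e_l}$ nearest to zero. It costs $\mathcal O(d)$ queries, and $\|\tilde v\|\le\|v\|$.
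\item The number $\hat v=\sum_{l=1}^2\max\{|z|:z\in I_{\gamma_l}\}$, which estimates $\|v\|$ with $\mathcal O(1)$ queries.
\item The \emph{score} on a ball of center $\bar x$ and radius $R$, which costs $\mathcal O(\Lambda)$ queries:
\[
\lambda=\frac2R\sum_{l=1}^{25\Lambda}\big(\Phi(\bar x+R\gamma_l)+\Phi(\bar x-R\gamma_l)-2\Phi(\bar x)\big).
\]
\end{itemize}
With high probability, the score bounds $\|v\|$ for a pair of points in the ball. Thus a node can judge how useful a sample may be before it knows where the iterates will go.

\noindent\textbf{Sample retention.}
To \emph{fill a slot} of its buffer, a node inspects up to $b_1$ fresh samples, one at a time. It computes the score $\lambda_s$ of the $s$-th sample and sets $h_s=\min\{1/2,\lambda_s/(b_1\bar\lambda)\}$. With probability $h_s$ it keeps this sample and stops; otherwise it discards it. A sample kept at trial $s$ receives the weight and clipping level
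\[
w=\Big(b_1h_s\prod_{r<s}(1-h_r)\Big)^{-1},\qquad \kappa=\min\{w\lambda_s,G\}.
\]
If nothing is kept, then $w=\kappa=0$ and the slot contributes zero to every estimate. The procedure uses only the slot being filled, so it can run with $M=1$. The parameters $b_1,\bar\lambda,G$ are given next.

\subsection{Algorithm}
The iterations are grouped into epochs of length $q$. Let $q$ be the largest of $1,2,4,\dots$ such that
\begin{equation}\label{q}
q\le\min\Big\{\frac S{\sqrt d},\ \frac{\sqrt{nM}}{d\Lambda^2}\Big\},
\end{equation}
and let $q=1$ if there is none. The other parameters are
\begin{gather*}
K=\lceil2000T\rceil,\quad \alpha=\frac\epsilon{50L},\quad \eta=\frac\epsilon\Lambda,\quad t=\frac\eta{dL},\quad R=\frac{q\epsilon}L,\quad \bar\lambda=100\Lambda dLR,\quad b_0=\Big\lceil\frac{\sigma^2}{n\eta^2}\Big\rceil,\\
M_0=\Big\lceil\frac{d^2\Lambda^4q^2}n\Big\rceil,\quad P=nM_0,\quad b_1=\Big\lceil\frac{d\Lambda^3S^2}P\Big\rceil,\quad G=\frac{P\eta}{d\Lambda},\quad \tau_j=\frac{P\eta^2}{\sqrt d\,2^j\epsilon}.
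\end{gather*}
If $q>1$, then \eqref{q} gives $M_0\le M$. Algorithm \ref{algo} states the method, with the convention $m/\|m\|=0$ for $m=0$. The iterates are rounded to a lattice so that a union bound can handle their dependence on the retained samples.

\begin{algorithm}[ht]
\caption{Decentralized Zeroth-Order method with Sample Retention (DZOSR)}\label{algo}
$x^0=0$\;
\For{$k=0,\dots,K-1$}{
\eIf{$q$ divides $k$}{
Each node empties its buffer and averages $\sum_{l=1}^d\frac{F_i(x^k+te_l;\xi)-F_i(x^k-te_l;\xi)}{2t}e_l$ over $b_0$ fresh samples, taken one at a time\;
Let $m^k$ be the network average of these vectors\;
If $q>1$, each node fills $M_0$ slots, with $\bar x=x^k$\;
}{
Let $2^j$ be the largest power of two dividing $k$, and put $k'=k-2^j$ and $(x,y)=(x^k,x^{k'})$\;
\For{each slot $a$ of each node}{
Set $Y_a=0$ and draw $U$ uniformly from $[0,1]$\;
\If{$U<\kappa/\tau_j$}{
Compute $\hat v$ and $\pi=\min\{1,\kappa/\tau_j,w\hat v/\tau_j\}$\;
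If $U<\pi$, compute $\tilde v$ and set $Y_a=\clip_\kappa(w\tilde v)/\pi$\;
}}
$m^k=m^{k'}+P^{-1}\sum_aY_a-L(x^k-x^{k'})$\;
}
Let $x^{k+1}$ be a point of $(\alpha/\sqrt d)\mathbb Z^d$ nearest to $x^k-\alpha m^k/\|m^k\|$\;
}
Output one of $x^0,\dots,x^{K-1}$ uniformly at random.
\end{algorithm}

Each iteration needs one exact network sum, which can be computed along a spanning tree. On a graph of diameter $D$, the method therefore uses $\mathcal O(DT)$ communication steps.

\subsection{Convergence Analysis}\label{analysis}
We work under two assumptions.

\begin{assumption}\label{a1}
Each $f_i$ is $L$-smooth, $F_i(\cdot;\xi_i)+\frac L2\|\cdot\|^2$ is convex for almost all $\xi_i$, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{a2}
For all $i$ and $x$, $\E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{remark}
Assumption \ref{a1} keeps one side of the sample smoothness assumed in \cite{dzovr}. It implies that a sample is almost surely differentiable at each fixed point (Lemma \ref{convex}). Assumption \ref{a2} is the noise condition of \cite{dzovr} with $\sigma_0=0$. Both hold, for example, for $|\ip ax-b|$ when $\E\|a\|^2$ and $\E|b|$ are finite and $b$ has a uniformly bounded density given $a$. No bound on $\nabla f_i-\nabla f$ is imposed.
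\end{remark}

The two theorems below are proved in Appendices \ref{appB} and \ref{appC}.

\begin{theorem}\label{upper}
Under Assumptions \ref{a1} and \ref{a2}, DZOSR holds at most $M$ samples per node. With probability at least $3/4$, it outputs an $\epsilon$-stationary point within
\[
\tO\left(\frac{dS^2}n+T\Big(d^2+\frac{d^{3/2}S}n+\frac{d^2S^2}{n^{3/2}M^{1/2}}\Big)\right)
\]
rounds.
\end{theorem}

\begin{theorem}\label{lower}
Suppose that $\Lambda^4\le d\le S^2/\Lambda^6$ and $T\ge\Lambda^4S$. Consider a randomized algorithm that, within $N$ rounds, finds an $\epsilon$-stationary point with probability at least $3/4$ on every instance satisfying Assumptions \ref{a1} and \ref{a2}. Then
\[
N=\tOm\left(T\Big(1+\frac{d^{3/2}S}n+\frac{S^2}n\min\Big\{1,\sqrt{\frac d{nM}}\Big\}\Big)\right).
\]
If the algorithm queries each sample at most $k$ times, then also $N=\tOm(dTS^2/(kn))$. Both bounds hold even if the nodes have identical distributions and unlimited communication.
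\end{theorem}

Combining the theorems gives the optimal speedup.

\begin{corollary}\label{cor}
Fix $L,\Delta,\sigma>0$. Let $n$ be at most polynomial in $1/\epsilon$, and let $d\ge\log^5(1/\epsilon)$ be at most polylogarithmic in $1/\epsilon$. As $\epsilon\to0$, the optimal sampling complexity is
\[
\widetilde\Theta\Big(\frac1{\epsilon^2}+\frac1{n\epsilon^3}+\frac1{n^{3/2}M^{1/2}\epsilon^4}\Big).
\]
In particular, for $M=1$ and $n\le\epsilon^{-4/3}$, it is smaller than that of a single node by a factor $\widetilde\Theta(n^{3/2})$.
\end{corollary}

\begin{remark}
The exponent $3/2$ has two sources. Ignoring $d$ and logarithms, refilling the buffers costs $S^2$ queries, and sharing this work gives a factor $n$. The $nM$ retained samples then track the gradient for $\sqrt{nM}$ steps, which gives a further factor $\sqrt n$. The second factor comes from pooling the buffers, so it is absent in a comparison with one node that holds $nM$ samples.
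\end{remark}

\begin{remark}
For every $d$ allowed in Theorem \ref{lower}, the two bounds differ by a factor $\tO(d^2)$. If in addition $nM\ge dS^2$ and $n\le S/\sqrt d$, they match in all parameters, and the complexity is $\widetilde\Theta(d^{3/2}L\Delta\sigma n^{-1}\epsilon^{-3})$. By the last bound of Theorem \ref{lower} with $k=4$, DZOVR needs $\tOm(dn^{-1}\epsilon^{-4})$ rounds on this class, however it is tuned.
\end{remark}

\section{Conclusion}\label{conclusion}
For weakly convex samples with a smooth mean, we have determined how the sampling complexity depends on the accuracy, the number of nodes and the number of samples held per node. With one sample per node, the optimal speedup grows as $n^{3/2}$. The results are theoretical, and we have not optimized the logarithmic factors. It remains to find the exact powers of $d$ in the terms of order $\epsilon^{-2}$ and $\epsilon^{-4}$, and to replace the exact sums by a single gossip step per iteration.

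\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{asi} H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem{assadi} S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. \emph{STOC}, 2020.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{dzovr} H. Chen, J. Chen and K. Wei. A zeroth-order variance-reduced method for decentralized stochastic non-convex optimization. arXiv:2310.18883.
\bibitem{davis} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
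\bibitem{spider} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{gustafson} J. Gustafson. Fixed time, tiered memory, and superlinear speedup. \emph{Fifth Distributed Memory Computing Conference}, 1990.
\bibitem{ht} D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.}, 1952.
\bibitem{ks} G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. arXiv:2307.04504.
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu. Can decentralized algorithms outperform centralized algorithms? \emph{NeurIPS}, 2017.
\bibitem{ou} W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
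\bibitem{wan} H. Wan, Y. Li, W. Lin and C. Fang. Sample-adaptive zeroth-order post-training. arXiv:2610.12566.
\bibitem{xia} Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
\bibitem{xin} R. Xin, U. Khan and S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. \emph{ICML}, 2021.
\bibitem{yi} X. Yi, S. Zhang, T. Yang and K. H. Johansson. Zeroth-order algorithms for stochastic distributed nonconvex optimization. \emph{Automatica}, 2022.
\bibitem{zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
\bibitem{snvrg} D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section{Useful Lemmas}
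\subsection{Lemmas for the upper bound}
Assumptions \ref{a1} and \ref{a2} are in force. Write $\varphi_i=\E\Phi=f_i+\frac L2\|\cdot\|^2$, which is $2L$-smooth.

\begin{lemma}\label{convex}
Fix $x,y\in\R^d$ and draw a fresh sample at node $i$.
\begin{enumerate}
\item $\Phi$ is almost surely differentiable at $x$, and $\E\nabla\Phi(x)=\nabla\varphi_i(x)$. Moreover, $\E[D_u^+(x)-D_u^-(x)]\le2Lt\|u\|^2$.
\item $\E|\ip vu|\le4L\|x-y\|\|u\|$ and $\E\|v\|\le6\sqrt dL\|x-y\|$.
\item $\E\|\tilde v-v\|\le4\eta$ and $\E\hat v\le8\sqrt dL\|x-y\|+8\eta$. If $v\ne0$, then $\E[\|v\|/\hat v\mid\xi]\le2$.
\item $\E\lambda\le\bar\lambda$. If $x,y$ are within $R$ of $\bar x$, then $\Prob(\lambda<\|v\|\mid\xi)\le e^{-\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The last claim follows from the smoothness of $\varphi_i$, and it holds for every $t>0$. Both one-sided derivatives along $u$ lie between $D_u^-(x)$ and $D_u^+(x)$. Letting $t\to0$ shows that all partial derivatives exist almost surely and have the stated means. For a convex function this implies differentiability.

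2. Let $\|u\|=1$ and $r=\|x-y\|$. The function $B(z)=\Phi(z)-\Phi(y)-\ip{\nabla\Phi(y)}{z-y}$ is convex and nonnegative, with $\nabla B(x)=v$ and $\E B(z)\le L\|z-y\|^2$. Hence
\[
r|\ip vu|\le B(x+ru)+B(x-ru),
\]
and the right side has mean at most $4Lr^2$. The second bound follows from $\|v\|=\sqrt{\pi/2}\,\E_\gamma|\ip v\gamma|$.

3. The interval $I_u$ contains $\ip vu$ and has mean length at most $4Lt\|u\|^2$. Together with part 2 and $dLt=\eta$, this gives the first two bounds. Given $\xi$, the ratio $\hat v/\|v\|$ is at least the norm of a standard Gaussian vector in $\R^2$. The reciprocal of that norm has mean $\sqrt{\pi/2}$.

4. Each second difference in $\lambda$ is nonnegative and has mean at most $2LR^2d$, so $\E\lambda\le\bar\lambda$. For one of the two points, say $x$, the vector $v'=\nabla\Phi(x)-\nabla\Phi(\bar x)$ has norm at least $\|v\|/2$. Define $B$ as above with $\bar x$ in place of $y$. By convexity at $x$, the $l$-th second difference satisfies
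\[
B(\bar x+R\gamma_l)+B(\bar x-R\gamma_l)\ge R|\ip{v'}{\gamma_l}|-R\|v'\|.
\]
With probability at least $1/25$ the right side is at least $R\|v'\|$, and then $\lambda\ge\|v\|$. There are $25\Lambda$ independent trials.
\end{proof}

\begin{lemma}\label{weights}
Let $\psi\ge0$ be a function of a sample and its score. Let $\E_{\rm s}$ refer to a slot after filling, and $\E$ to a fresh sample. Then
\[
\E_{\rm s}[w\psi]=\E[\psi;\lambda>0],\qquad
\E_{\rm s}[w^2\psi]\le e^2\,\E\Big[\Big(\frac2{b_1}+\frac{\bar\lambda}\lambda\Big)\psi;\ \lambda>0\Big].
\]
\end{lemma}

\begin{proof}
Generate all $b_1$ candidates in advance. Given the candidates and their scores, the $s$-th is kept with probability $h_s\prod_{r<s}(1-h_r)$. This gives the identity. By independence, it also gives
\[
\E_{\rm s}[w^2\psi]=\frac1{b_1^2}\sum_{s=1}^{b_1}\Big(\E\frac1{1-h_1}\Big)^{s-1}\E\Big[\frac\psi{h_1};\lambda>0\Big].
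\]
Now use $\E(1-h_1)^{-1}\le1+2\E h_1\le1+2/b_1$ and $1/h_1\le2+b_1\bar\lambda/\lambda$.
\end{proof}

The next lemma shows that the buffers represent gradient differences within the ball. For slot $a$, let $X_a(x,y)=\clip_\kappa(w\tilde v)$. We use two standard forms of Bernstein's inequality for independent variables $Z_1,\dots,Z_P$ with $|Z_a|\le G$. Each holds with probability at least $1-2e^{-z}$:
\begin{align}
\Big|\frac1P\sum_a(Z_a-\E Z_a)\Big|&\le C\Big(\sqrt{\frac{z\max_a\E Z_a^2}P}+\frac{Gz}P\Big),\label{bern1}\\
\sum_aZ_a&\le2\sum_a\E Z_a+CGz\qquad\text{if all }Z_a\ge0.\label{bern2}
\end{align}

\begin{lemma}\label{buffer}
Let $q>1$, and fix $\bar x$ and two points $x,y$ within $R$ of it. With probability at least $1-4\cdot5^de^{-d\Lambda}$ over the filling of the slots,
\begin{align}
\Big\|\frac1P\sum_aX_a(x,y)-L(x-y)-\big(\nabla f(x)-\nabla f(y)\big)\Big\|&\le C\eta,\label{rep1}\\
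\frac1P\sum_a\|X_a(x,y)\|&\le12\sqrt dL\|x-y\|+C\eta.\label{rep2}
\end{align}
\end{lemma}

\begin{proof}
Fix a slot of node $i$ and a unit vector $u$. Put $Z=w\clip_\lambda(v)$. Since $\sqrt dLR\le\sigma$ by \eqref{q}, we have $\E\|v\|^2\le(2\sigma+4LR)^2\le36\sigma^2$. Lemma \ref{weights} and Lemma \ref{convex}(2) give
\begin{equation}\label{mixed}
\E_{\rm s}\big[|\ip Zu|\,\|Z\|\big]\le e^2\Big(\frac{2\E\|v\|^2}{b_1}+\bar\lambda\,\E|\ip vu|\Big)\le C\Big(\frac{\sigma^2}{b_1}+\bar\lambda LR\Big)\le CG\eta .
\end{equation}
The last step uses $Pb_1\ge d\Lambda^3S^2$ and $P\ge d^2\Lambda^4q^2$.

There are three sources of bias. First, by Lemma \ref{weights} and Lemma \ref{convex}(4),
\[
\|\E_{\rm s}Z-\E v\|\le e^{-\Lambda}\E\|v\|\le12e^{-\Lambda}\sigma\le\eta.
\]
Second, $|\ip{Z-\clip_GZ}u|\le|\ip Zu|\|Z\|/G$, whose mean is at most $C\eta$ by \eqref{mixed}. Third, $\clip_GZ=\clip_\kappa(wv)$ and projections are nonexpansive, so
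\[
\E_{\rm s}\|X_a-\clip_GZ\|\le\E\|\tilde v-v\|\le4\eta.
\]
Therefore $\|\E_{\rm s}X_a-\nabla\varphi_i(x)+\nabla\varphi_i(y)\|\le C\eta$.

Since $\|X_a-\clip_GZ\|\le2G$, the third estimate and \eqref{mixed} also give $\E_{\rm s}\ip{X_a}u^2\le CG\eta$. The slots are independent, and every node has the same number of them. Apply \eqref{bern1} with $z=d\Lambda$, so that $Gz/P=\eta$, to each $u$ in a $\frac12$-net of the unit sphere of size at most $5^d$. This proves \eqref{rep1}. Finally, $\E_{\rm s}\|X_a\|\le\E\|v\|$, so \eqref{bern2} proves \eqref{rep2}.
\end{proof}

\subsection{Lemmas for the lower bound}
We assume the conditions of Theorem \ref{lower}. The symbols introduced here are independent of those in Algorithm \ref{algo}.

The hard instance makes an algorithm learn a sequence of hidden vectors in order. Only rare samples carry information about them. Each vector requires more rare samples than the buffers can hold, so the search for rare samples must be repeated for each one.

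Fix a parameter $A$ with $1\le A\le A_{\max}:=S/(\sqrt d\Lambda^3)$, and put
\begin{equation}\label{lbpar}
J=\Big\lfloor\log_2\frac T{A\Lambda^8}\Big\rfloor,\qquad p=\frac{dA^2\Lambda^6}{S^2},\qquad \delta=\Lambda^{-2},\qquad \beta=\frac\delta A,\qquad r_j=2^{j/2}.
\end{equation}
Then $1\le J\le\Lambda$ and $p\le1$. Split $x$ into \emph{registers}. For $1\le j\le J$ there are two registers $z_j,z_j'\in\R^{\Lambda^2}$ of height $j$. The rest is a register $y\in\R^m$ of height $0$, where $m=d-2J\Lambda^2\ge d/2$.

Let $\phi(z)=\sqrt{1+\|z\|^2}$. Then $\|\nabla\phi\|<1$, and $\nabla^2\phi$ has eigenvalue $\phi^{-3}$ along $z$ and $\phi^{-1}$ orthogonally to $z$. Differentiation gives
\[
D^2(\nabla\phi)[h,h]=-\phi^{-1}\big(2\ip{\nabla\phi}h\nabla^2\phi\,h+\ip h{\nabla^2\phi\,h}\nabla\phi\big).
\]
The eigenvalue bounds then imply
\begin{equation}\label{phi}
\|\nabla^2\phi\,h\|^2\le\ip h{\nabla^2\phi\,h},\qquad \|D^2(\nabla\phi)[h,h]\|\le3\ip h{\nabla^2\phi\,h}.
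\end{equation}

Take a complete binary tree of height $J$. Each leaf $\nu$ has one \emph{coordinate}, $s_\nu=\ip{u_\nu}{\nabla\phi(y)}$. Each vertex $\nu$ of height $j\ge1$ has children $\nu0,\nu1$ and two coordinates,
\[
s_\nu=\ip{u_\nu}{\nabla\phi(z_j/r_j)},\qquad s_\nu'=\ip{u_\nu'}{\nabla\phi(z_j'/r_j)}.
\]
All the $u$'s are independent uniform unit vectors. For a leaf we generate $u_\nu=w_\nu/\|w_\nu\|$ with $w_\nu\sim\mathcal N(0,I_m/m)$. Order the coordinates of the subtree of $\nu$ recursively: first the subtree of $\nu0$, then $s_\nu$, then the subtree of $\nu1$, then $s_\nu'$. Write $s_1,\dots,s_E$ for the resulting list, and identify each leaf with its position. Note that $2^J<E<3\cdot2^J$.

Fix smooth nondecreasing functions $\chi,\omega$ on $[-1,1]$. We require $\chi=0$ on $[-1,\frac14]$ and $\chi=1$ on $[\frac12,1]$, and also $\omega=0$ on $[-1,\frac18]$ and $\omega'\ge1$ on $[\frac14,\frac12]$. Let $c_0=0$ and $c_j=2c_{j-1}+(4+\omega(1))r_j$, so that $c_j\le C2^j$. For a leaf, put $H_\nu=0$ and $\theta_\nu=\chi(s_\nu)$. At height $j\ge1$, put $\theta_\nu=\chi(s_\nu')$ and
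\begin{equation}\label{H}
\begin{aligned}
H_\nu={}&(1-\chi(s_\nu))\big[H_{\nu0}-r_j\theta_{\nu0}(1+s_\nu)\big]\\
&+\chi(s_\nu)\big[H_{\nu1}-r_j\theta_{\nu1}(1+s_\nu')-c_{j-1}-2r_j\big]-r_j\omega(s_\nu).
\end{aligned}
\end{equation}
Let $H$ be the function at the root. It acts as a binary counter: $\theta_\nu=1$ signals that a subtree is finished, and this pushes the next coordinate upward.

For a leaf $\nu$, define $\ell_\nu$ as a sum over its proper ancestors $\mu$. The summand is $\chi(s_\mu)$ if $\nu$ is in the subtree of $\mu0$, and $1-\chi(s_\mu)$ otherwise. If $\ell_\nu=0$, then $\ell_{\nu'}\ge1$ for every other leaf $\nu'$.

\begin{lemma}\label{counter}
We have $H(0)=0$, $H\ge-C2^J$ and $\|\nabla^2H\|\le C$. At every point with $s_E\le1/8$, there is a coordinate $l$ with $s_l\le1/2$ for which one of the following holds.
\begin{enumerate}
\item[(a)] Its register $z$ has height $j\ge1$, and $\nabla_zH=-c\nabla^2\phi(z/r_j)u_l$ with $c\ge1$.
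\item[(b)] It is a leaf, $\ell_l=0$, and $\nabla_yH=-c\nabla^2\phi(y)u_l$ with $c\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Induction gives $H_\nu(0)=0$ and $-c_j\le H_\nu\le0$. In particular, the second bracket in \eqref{H} is at most the first.

Group the variables by height. The first and second derivatives of a coordinate of height $j$ are $\mathcal O(r_j^{-1})$ and $\mathcal O(r_j^{-2})$. A derivative of \eqref{H} in heights below $j$ is a convex combination of the same derivative of the children, plus a contribution from the $\theta$'s. That contribution is $\mathcal O(1)$, and it occurs only for derivatives entirely in height $j-1$. So the bound on any block grows at most once, by $\mathcal O(1)$, after the block first appears.

When it first appears, the gradient block of height $j$ is $\mathcal O(c_j/r_j)=\mathcal O(r_j)$. The Hessian block $(j,j)$ is $\mathcal O(c_j/r_j^2)=\mathcal O(1)$, and the block $(i,j)$ with $i<j$ is $\mathcal O(r_i/r_j)$. Thus block $(i,j)$ of $\nabla^2H$ has norm at most $C2^{-|i-j|/2}$. These bounds have bounded row sums, which gives $\|\nabla^2H\|\le C$.

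For the last claim, we descend from the root. We maintain a vertex $\nu$ such that $\theta_\nu<1$ and the values $\chi(s_\mu)$ of its proper ancestors lie in $\{0,1\}$ and select $\nu$. As a function of the registers no higher than $\nu$, $H$ then equals $H_\nu-c'\theta_\nu$ plus a constant, with $c'\ge0$. If $\nu$ is a leaf, this gives (b). Otherwise, \eqref{H} gives
\[
\partial_{s_\nu}H_\nu\le-r_j(1-\chi(s_\nu))\theta_{\nu0}-r_j\omega'(s_\nu),\qquad \partial_{s_\nu'}H_\nu=-r_j\chi(s_\nu)\theta_{\nu1}.
\]
If $0<\chi(s_\nu)<1$, or if $\chi(s_\nu)=0$ and $\theta_{\nu0}=1$, then (a) holds for $s_\nu$. If $\chi(s_\nu)=1$ and $\theta_{\nu1}=1$, then (a) holds for $s_\nu'$. In the remaining cases we move to the selected child.
\end{proof}

We now define the samples. A sample consists of the following independent variables: a bit $\iota\sim\mathrm{Bernoulli}(p)$, a vector $g_\nu\sim\mathcal N(0,I_m)$ for each leaf, and a standard Gumbel variable $\zeta_\nu$ for each leaf and for one extra index $*$. The sample is \emph{rare} if $\iota=1$. Let $\bar g_\nu=g_\nu\mathbf 1\{\|g_\nu\|\le2\sqrt m\}$ and $V=\sum_{j=1}^J\phi(z_j/r_j)$. For $b\in[0,\beta]$, put
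\[
t_\nu^b=\ip{\bar g_\nu-bw_\nu}y-4\Lambda\ell_\nu,\qquad t_*^b=\Lambda(\phi(y)-4),\qquad
\Gamma_b=\max_\nu\,(t_\nu^b+\zeta_\nu)+C_*\Lambda V,
\]
where the maximum includes $*$. By \eqref{phi}, $\pm\nabla^2\ell_\nu\preceq C\nabla^2V$. We can therefore fix an absolute constant $C_*$ for which every $t_\nu^b+C_*\Lambda V$ is convex. Then $\Gamma_b$ is convex.

Let $\Psi_b$ be the mean of $\Gamma_b$ over the sample. Let $Q$ be the sum of $(\|z\|-r_j)_+^2$ over all registers $z$, where $j$ is the height of $z$. Define
\[
F=H+Q-A\Psi_0+\frac{A\iota}p\Gamma_\beta,\qquad f=\E F=H+Q+U,\qquad U=A(\Psi_\beta-\Psi_0).
\]

\begin{lemma}\label{instance}
Suppose that $\frac12\le\|w_\nu\|\le2$ for every leaf. Let $\varrho=A\Lambda^5\epsilon/L$, and give every node the sample function $(5\epsilon\varrho/\delta)F(\cdot/\varrho)$. This instance satisfies Assumptions \ref{a1} and \ref{a2}. If $s_E(x)\le1/8$, then $\varrho x$ is not an $\epsilon$-stationary point of it.
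\end{lemma}

\begin{proof}
\emph{The assumptions.} By the Gumbel-max identity, $\Psi_b=\E\log\sum_\nu e^{t_\nu^b}+C_*\Lambda V$ up to a constant. Let $\pi_\nu$ be the probability weights proportional to $e^{t_\nu^b}$. The functions $\ell_\nu$ and $V$ have gradients and Hessians bounded by $C$, and $J\le\Lambda$. Hence, for a unit vector $h$,
\begin{equation}\label{tbounds}
\|\nabla t_\nu^b\|\le C\sqrt d,\qquad \|\nabla^2t_\nu^b\|\le C\Lambda,\qquad \E\max_\nu\ip{\nabla t_\nu^b}h^2\le C\Lambda^2 .
\end{equation}
The Hessian of $\log\sum_\nu e^{t_\nu^b}$ is $\sum_\nu\pi_\nu\nabla^2t_\nu^b+\operatorname{Cov}_\pi(\nabla t^b)$, so $\Psi_b$ is $C\Lambda^2$-smooth. The function $Q$ is $2$-smooth. Therefore $f$ is $CA\Lambda^2$-smooth, and $F$ is the sum of a convex function and a $CA\Lambda^2$-smooth one.

Since $\Gamma_\beta$ is $C\sqrt d$-Lipschitz, the variance of $\nabla F$ is at most $CA^2d/p$. Since $|U|\le2\delta\|y\|$, we have $f(0)-\inf f\le C2^J$. After rescaling, the bounds on smoothness, variance and gap become $CL/\Lambda$, $C\sigma^2/\Lambda^2$ and $C\Delta/\Lambda$. Both assumptions follow.

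\emph{The gradient of $U$.} We claim that
\begin{equation}\label{U}
\|\nabla U\|\le\frac1{32}\ \text{ everywhere},\qquad \|\nabla_yU+\delta w_\nu\|\le\frac\delta8\ \text{ if }\|y\|\le2\text{ and }\ell_\nu=0.
\end{equation}
We have $\partial_b\nabla\Psi_b=\E[\sum_\nu\pi_\nu\partial_b\nabla t_\nu^b+\operatorname{Cov}_\pi(\partial_bt^b,\nabla t^b)]$. For $\|y\|\le6$, its norm is at most $C\Lambda$ by \eqref{tbounds}. Thus $\|\nabla U\|\le C\delta\Lambda\le1/32$ in this region.

At any fixed point, outside an event of probability $e^{-\Lambda}$, we have $|\ip{\bar g_\nu-bw_\nu}y|\le\Lambda\|y\|/8$ for all leaves and all $b$. When this holds and $\|y\|>6$, the value $t_*^b$ exceeds all the others by at least $\Lambda/2$. When it holds, $\|y\|\le2$ and $\ell_\nu=0$, the same is true of $t_\nu^b$. In either case, replacing $\pi$ by the point mass at the leading index changes $\nabla\Psi_b$ by at most
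\[
C\sqrt d\,(2^Je^{-\Lambda/2}+e^{-\Lambda})\le\delta/(16A).
\]
So $\nabla U$ is within $\delta/8$ of $0$ in the first case, and of $-\delta w_\nu$ (in the register $y$) in the second. This proves \eqref{U}.

\emph{The gradient of $f$.} It remains to show that $\|\nabla f\|>\delta/5$ when $s_E\le1/8$. Take $l$ from Lemma \ref{counter}. Let $z$ be its register, $j$ its height, and $\hat z=z/\|z\|$, with any unit vector if $z=0$. Then $\nabla_zQ=a\hat z$ with $a=2(\|z\|-r_j)_+$. If $a>0$, then $\|\nabla\phi(z/r_j)\|\ge1/\sqrt2$, so $s_l\le1/2$ implies $\ip{u_l}{\hat z}\le1/\sqrt2$.

Let $\mathsf M$ be a symmetric matrix with eigenvalue $\mu\ge0$ along $\hat z$ and eigenvalues at least $\mu$ orthogonally to it. Then
\begin{equation}\label{angle}
\|a\hat z-\mathsf Mu_l\|^2\ge a^2-2a\mu\ip{u_l}{\hat z}+\mu^2\ge\tfrac12\max\{a,\mu\}^2 .
\end{equation}
Take $\mathsf M=c\nabla^2\phi(z/r_j)$. If $\|z\|>2r_j$, then $a\ge2$. If $\|z\|\le2r_j$ and case (a) holds, then $\mu\ge5^{-3/2}$. In both situations $\|\nabla_z(H+Q)\|\ge1/16$, so $\|\nabla f\|\ge1/32$ by \eqref{U}.

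In the remaining situation, case (b) holds and $\|y\|\le2$. Apply \eqref{angle} with $\mathsf M=c\nabla^2\phi(y)+\delta\|w_l\|I$. Together with \eqref{U}, it gives $\|\nabla_yf\|\ge\delta/(2\sqrt2)-\delta/8>\delta/5$.
\end{proof}

Next we define an \emph{idealized run}, in the unscaled variables, of an algorithm with $N\le dTS^2$ rounds. We may assume that the algorithm respects its limits on every sequence of answers. Generate $N$ samples for each node in advance. For $1\le a\le E+1$, obtain $F^{[a]}$ from the formula for $F$ by three changes:
\begin{itemize}
\item replace $\chi(s_l)$ and $\omega(s_l)$ by zero for all $l\ge a$;
\item delete the leaves $l>a$ from the maximum in $\Gamma_\beta$;
\item replace $\bar g_\nu$ by $g_\nu$ in $\Gamma_\beta$.
\end{itemize}
Outside $\chi$ and $\omega$, a coordinate $s_l$ occurs only in the product $\chi(s_{l-1})(1+s_l)$, and only if $l$ is not a leaf. Hence $F^{[a]}$ involves no $u_l$, $w_l$ or $g_l$ with $l>a$. If $a$ is a leaf, it involves $w_a$ and $g_a$ only through $\iota\ip{g_a-\beta w_a}y$.

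The run starts with \emph{progress} $a=1$. In each round, once the query points are chosen, $a$ increases by one if $a\le E$ and one of the points has $s_a>1/8$. The queries are then answered by $F^{[a]}$. The output is treated as a final round without answers.

\emph{Stage $l$} consists of the rounds answered by $F^{[l]}$. It is \emph{completed} if the progress passes $l$. It is \emph{expensive} if it queries more than $dA^2$ distinct rare samples and makes more than $d^2A^2$ queries to rare samples.

\begin{lemma}\label{stage}
For each leaf $l$, the probability that stage $l$ is completed and is not expensive is at most $1/100$.
\end{lemma}

\begin{proof}
Condition on all randomness except $w_l$ and the vectors $g_l$ of the samples. This determines whether the progress reaches $l$, and it determines the run up to that moment. Suppose that it does reach $l$, and continue with the progress frozen at $l$.

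Treat the two thresholds in the definition of an expensive stage separately. Stop before answering the first round that would exceed the chosen threshold. Let $\mathcal Y$ be the list of all points chosen in the frozen run, including those of its last round. If the idealized run completes stage $l$ within this threshold, then $\mathcal Y$ contains a point with $s_l>1/8$.

We bound the mutual information $\mathcal I$ between $w_l$ and $\mathcal Y$. For the first threshold, reveal the whole vector $g_l-\beta w_l$ when a rare sample is first queried in the stage. Given $w_l$, these vectors are independent with law $\mathcal N(-\beta w_l,I)$. Each contributes at most $\beta^2\E\|w_l\|^2/2=\beta^2/2$, so $\mathcal I\le dA^2\beta^2/2$.

For the second threshold, orthonormalize the vectors $y$ queried on each rare sample as they arrive. Each new observation is then $\ip{g_l}h-\beta\ip{w_l}h$ for a unit vector $h$ determined by the past. Here $\ip{g_l}h$ is standard normal and independent of $w_l$ and the past. The posterior of $w_l$ thus stays Gaussian, with covariance at most $I/m$. Each observation contributes at most $\frac12\log(1+\beta^2/m)$, so $\mathcal I\le d^2A^2\beta^2/(2m)$. In both cases $\mathcal I\le d/\Lambda^4$.

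If $w_l$ were independent of $\mathcal Y$, the spherical cap bound would show that $\mathcal Y$ contains a point with $s_l>1/8$ with probability at most $(nN+1)e^{-m/128}\le e^{-m/256}$. By data processing for relative entropy, the actual probability is at most $256(\mathcal I+\log2)/m\le C/\Lambda^4$. Adding the two cases proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{appB}
Rounding moves a point by at most $\alpha/2$, so each step has length at most $3\alpha/2\le\epsilon/L$. Hence an epoch stays within $R$ of its center. In an iteration with $q\nmid k$, the index $k'$ lies in the same epoch, and $\|x^k-x^{k'}\|\le2^j\epsilon/L$. We call $j$ the \emph{level} of the iteration. Almost surely, all samples are differentiable at all lattice points.

\noindent\textbf{A good event.}
Suppose that $q>1$. Draw in advance the variables $U,\gamma_1,\gamma_2$ for every slot and iteration. Condition on the history before an epoch. Fix an iteration of level $j$ in it, and lattice points $x,y$ in its ball with $\|x-y\|\le2^j\epsilon/L$.

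By Lemmas \ref{convex} and \ref{weights}, a slot would compute $\hat v$ for this pair with probability at most $\E_{\rm s}[w\lambda]/\tau_j\le\bar\lambda/\tau_j$. It would compute $\tilde v$ with probability at most $\E_{\rm s}[w\hat v]/\tau_j\le16\sqrt d\,2^j\epsilon/\tau_j$. Apply \eqref{bern2} to the corresponding indicators. Except with probability $4e^{-d\Lambda}$, the numbers of such slots at a given node are at most
\begin{equation}\label{counts}
\frac{2M_0\bar\lambda}{\tau_j}+Cd\Lambda\qquad\text{and}\qquad \frac{32M_0\sqrt d\,2^j\epsilon}{\tau_j}+Cd\Lambda .
\end{equation}
The ball contains at most $(100q\sqrt d+1)^d\le(101S)^d$ lattice points. Let $\mathcal G$ be the event that \eqref{rep1}, \eqref{rep2} and \eqref{counts} hold for all epochs, iterations, nodes and such pairs. Then
\[
\Prob(\mathcal G^c)\le CKn\,5^d(101S)^{2d}e^{-d\Lambda}\le1/20 .
\]
If $q=1$, let $\mathcal G$ be the whole space.

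\noindent\textbf{Accuracy.}
Let $\mathcal E_k=\|m^k-\nabla f(x^k)\|$. If $q\mid k$, then Assumption \ref{a2} and Lemma \ref{convex}(1) give $\E\mathcal E_k\le\sigma/\sqrt{nb_0}+dLt\le2\eta$.

Otherwise, condition on the buffers and on the history before iteration $k$. The $Y_a$ are then independent, with means $X_a=X_a(x^k,x^{k'})$. We have $1/\pi-1\le\tau_j/\kappa+\tau_j/(w\hat v)$ and $\|X_a\|\le\min\{\kappa,w\|v\|\}$. When $X_a\ne0$, Lemma \ref{convex}(3) therefore gives
\[
\E\|Y_a-X_a\|^2=\|X_a\|^2\,\E[1/\pi-1]\le3\tau_j\|X_a\| .
\]
When $X_a=0$, we have $Y_a=0$. If the buffers satisfy \eqref{rep2} for all the relevant pairs, the variance of $P^{-1}\sum_aY_a$ is thus at most $C\tau_j\sqrt d\,2^j\epsilon/P=C\eta^2$. Combining this with \eqref{rep1} yields
\[
\E[\mathcal E_k;\mathcal G]\le\E[\mathcal E_{k'};\mathcal G]+C\eta .
\]
The map $k\mapsto k'$ reaches the start of the epoch in at most $\log_2q$ steps. So $\E[\mathcal E_k;\mathcal G]\le C\eta(1+\log_2S)\le\epsilon/40$ for every $k$, when $C_0$ is large.

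Since $\ip{\nabla f(x^k)}{m^k/\|m^k\|}\ge\|\nabla f(x^k)\|-2\mathcal E_k$, smoothness and the rounding bound give
\[
f(x^{k+1})\le f(x^k)-\frac\alpha2\|\nabla f(x^k)\|+2\alpha\mathcal E_k+\frac98L\alpha^2 .
\]
Summing over $k$ and taking expectations on $\mathcal G$, we obtain
\[
\frac1K\sum_{k=0}^{K-1}\E\big[\|\nabla f(x^k)\|;\mathcal G\big]\le\frac{2\Delta}{\alpha K}+\frac\epsilon{10}+\frac94L\alpha\le\frac\epsilon5 .
\]
By Markov's inequality, with probability at least $1-\frac1{20}-\frac15=\frac34$, the event $\mathcal G$ holds and the output is $\epsilon$-stationary.

\noindent\textbf{Number of rounds.}
By \eqref{q}, $d^2q^2\le dS^2$ whenever $q>1$. At the start of an epoch, a node makes $2db_0$ queries, and $\mathcal O(\Lambda M_0b_1)$ more if $q>1$. Together these are $\tO(dS^2/n+d)$.

On $\mathcal G$, the counts \eqref{counts} and the identity $M_0/\tau_j=\sqrt d\,2^j\Lambda^2/(n\epsilon)$ show that an iteration of level $j$ takes
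\[
\tO\Big(\frac{d^{3/2}q2^j}n+\frac{d^24^j}n+d^2\Big)=\tO\Big(\frac{d^2q2^j}n+d^2\Big)
\]
rounds. An epoch has at most $q/2^j$ iterations of level $j$, so the first terms sum to $\tO(dS^2/n)$ per epoch. There are $\lceil K/q\rceil$ epochs, and the total is
\[
\tO\Big(\Big(1+\frac Tq\Big)\frac{dS^2}n+d^2T\Big).
\]
Finally, $1/q\le2\sqrt d/S+2d\Lambda^2/\sqrt{nM}$, which gives the stated bound. Stopping the algorithm when it exceeds this budget makes the bound hold in the worst case and changes nothing on $\mathcal G$. \qed

\section{Proof of Theorem \ref{lower}}\label{appC}
We may assume $N\le dTS^2$, since otherwise both bounds hold. Fix $A\in[1,A_{\max}]$ and run the algorithm on the random instance of Lemma \ref{instance}.

\noindent\textbf{Comparison with the idealized run.}
Call the idealized run \emph{bad} if one of the following occurs.
\begin{enumerate}
\item Some $\|w_\nu\|$ lies outside $[\frac12,2]$, or one of the $nN$ samples has some $\|g_\nu\|>2\sqrt m$ or some $|\zeta_\nu|>\Lambda/4$.
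\item In a round that starts with progress $a$, some point has $s_l>1/8$ for an $l>a$.
\item In a round that starts with progress $a$, some query has $\ip{g_l-\beta w_l}y>\Lambda\|y\|/2$ for a leaf $l>a$.
\end{enumerate}
In cases 2 and 3, the vectors of index $l$ are independent of the preceding history. Gaussian, Gumbel and spherical tail bounds show that each individual event has probability at most $e^{-\Lambda/5}$. There are at most $C(nN+1)2^J\le e^{\Lambda/10}$ events, so the run is bad with probability at most $1/100$.

Suppose that the run is not bad, and consider a round answered by $F^{[a]}$. Every query has $s_l\le1/8$ for all $l\ge a$, so the terms replaced by zero are indeed zero. A leaf $l>a$ is the first leaf in the subtree of $\mu1$ for some vertex $\mu$, and then $s_{l-1}=s_\mu$. Hence $\ell_l\ge1-\chi(s_\mu)=1$, and
\[
t_l^\beta+\zeta_l\le\frac\Lambda2\|y\|-4\Lambda+\frac\Lambda4\le t_*^\beta+\zeta_* .
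\]
So deleting these leaves does not change the maximum. By induction on the rounds, the real and idealized runs coincide.

By Lemma \ref{instance}, a successful output has $s_E>1/8$. In a run that is not bad, this forces the progress to reach $E$ before the output round, so all leaf stages are completed. By Lemma \ref{stage} and Markov's inequality, the probability that more than half of the leaf stages are completed without being expensive is at most $1/50$. Consequently, with probability at least $1/2$,
\begin{equation}\label{finish}
\text{the progress reaches $E$ within $N$ rounds, and at least $2^{J-1}$ leaf stages are expensive.}
\end{equation}

\noindent\textbf{Choice of $A$.}
Recall that $2^J\ge T/(2A\Lambda^8)$. The expected number of rare samples among the $nN$ samples is $pnN$.

First take $A=1$. The progress grows by at most one per round, so $N\ge E-1\ge2^J=\tOm(T)$.

Next take $A=A_{\max}$. Counting the queries in \eqref{finish} gives
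\begin{equation}\label{middle}
nN\ge2^{J-1}d^2A^2=\tOm(d^{3/2}TS).
\end{equation}

Now take $A=\max\{1,\sqrt{2nM/d}\}$. If this exceeds $A_{\max}$, then $TS^2/A\le\sqrt d\Lambda^3TS$, and \eqref{middle} already gives $nN=\tOm(TS^2/A)$. Otherwise we use the instance with this $A$. An expensive stage queries more than $dA^2\ge2nM$ distinct rare samples, of which at most $nM$ were in the buffers when it began. So at least $dA^2/2$ rare samples are drawn during the stage. The stages are disjoint, and \eqref{finish} gives $pnN\ge2^{J-3}dA^2$. By \eqref{lbpar},
\[
nN\ge\frac{2^{J-3}S^2}{\Lambda^6}=\tOm\Big(\frac{TS^2}A\Big)=\tOm\Big(TS^2\min\Big\{1,\sqrt{\frac d{nM}}\Big\}\Big).
\]
These three bounds prove the first claim.

Finally, suppose that every sample is queried at most $k$ times, and take $A=1$. On the event \eqref{finish}, at least $2^{J-1}d^2/k$ rare samples are drawn. Hence $pnN\ge2^{J-2}d^2/k$, which gives $N=\tOm(dTS^2/(kn))$. \qed

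\end{document}
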